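# The Spectral Complexity of Graph Based Anomaly Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

In graph-based anomaly localization, the healthy sensors form an independent set of a weighted difference graph on $d$ nodes. Hara et al. showed that one convex quadratic program (QP) finds this set when every faulty sensor has weight at least $(1+\delta)\mu$ towards it and all eigenvalues exceed $-\mu$. We keep the first condition, drop the second, and determine the worst-case cost. Let $r$ count the eigenvalues at or below $-\mu$, and let $\kappa=\max\{1,-\lambda_{\min}/(\delta\mu)\}$. If the healthy set is the unique maximum independent set, we recover it exactly with $\min\{e^{O(\kappa^2r)},(48\kappa\sqrt d)^r\}\cdot O(\log 2\kappa d)$ convex QPs. Under the randomized exponential time hypothesis, the resulting costs $2^{O(r)}$ for fixed $\kappa\ge2$ and $\kappa^{O(r)}$ for fixed $r$ are optimal up to the constant in the exponent. With exponentially large weights, a single offending eigenvalue already makes localization NP-hard under randomized reductions. We also settle two questions about the boundary $\delta=0$: recognizing graphs with convex-QP stability number is NP-complete, and not every adverse graph has this property.

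## 1 Introduction

Anomaly localization asks which sensors are responsible for a change in a monitored system. Idé et al. [2, 3] approached it by comparing dependency graphs from before and after the change. Hara et al. [1] observed that the healthy sensors form an independent set in the difference of these graphs. They proved that a convex QP recovers this set when the weakest fault outweighs the most negative eigenvalue.

This condition is restrictive, since one severe fault can violate it for all the mild ones. It leaves a basic question unanswered: how far beyond the convex regime can faults be localized in polynomial time?

We make three contributions. First, we give an exact method that tolerates eigenvalues violating the condition. Its cost depends on their number $r$ and on a ratio $\kappa$ between their size and the available margin. It runs in polynomial time when $\kappa$ is bounded and $r=O(\log d)$, and when $r$ is bounded and $\kappa$ is polynomial in $d$.

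Second, we prove matching worst-case lower bounds under standard complexity assumptions. In particular, replacing the smallest eigenvalue by the second smallest in the condition of [1] makes localization NP-hard under randomized reductions. This reduction uses very large weights, and our algorithm shows that large $\kappa$ is unavoidable.

Third, we analyze the boundary of the condition. There the QP of [1] becomes Luz's bound on the independence number [4]. Polynomial-time recognition of the graphs attaining this bound has been pursued since the work of Cardoso [5]. The known procedures stall on so-called adverse graphs [6], and finding an adverse graph that misses the bound was posed as a challenge [7]. To our knowledge both questions have remained open. We prove that recognition is NP-complete and exhibit such a graph on 24 vertices.

Several earlier ideas enter our work. Searching a low-dimensional eigenspace is an established way to obtain approximate solutions [8, 9]. Our new ingredient is a dimension-free counting lemma, which makes the search exact without a factor $d^{\Omega(r)}$. General QP with one negative eigenvalue is NP-hard [10], but our matrices must also be nonnegative and vanish on the unknown solution. We achieve this by combining conflict graphs [12] with the folding identity behind Hrubeš's factorization of distance matrices [11]. The closest earlier hardness result for the boundary concerns equality of the independence and clique cover numbers [13].

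## 2 Graph-based Anomaly Localization

### 2.1 Problem Definition

Let $\Lambda_{\rm A},\Lambda_{\rm B}\in\mathbb R^{d\times d}$ be the symmetric dependency matrices before and after the change, and put $\Gamma_{ij}=|\Lambda_{{\rm A},ij}-\Lambda_{{\rm B},ij}|$. A set $S$ is *independent* if $\Gamma_{ij}=0$ for all $i,j\in S$. It is a *$\tau$-solution* if, in addition,

$$\sum_{i\in S}\Gamma_{ji}\ge\tau\qquad\text{for every }j\notin S.\tag{1}$$

**Assumption 1 (Identifiable and Visible Faults)** *The healthy set $\mathcal I$ is the unique maximum independent set of $\Gamma$. It is a $\tau$-solution for $\tau=(1+\delta)\mu$, where $\mu,\delta>0$.*

**Problem 1 (Anomaly Localization)** *Given $\Gamma$, $\mu$ and $\tau$ satisfying Assumption 1, find $\mathcal I$.*

The number of healthy sensors is not given. Up to scaling, every nonnegative symmetric $\Gamma$ arises from two Gaussian models: take $I_d$ and $I_d+c\Gamma$, with $c>0$ small, as covariance or precision matrices. Our lower bounds therefore apply even when both distributions are known exactly.

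### 2.2 Spectral Parameters

An eigenvalue of $\Gamma$ is an *outlier* if it is at most $-\mu$. Let $r$ be the number of outliers, counted with multiplicity, and let $P$ be the orthogonal projection onto their eigenvectors. Put

$$\theta=\max\{0,-\lambda_{\min}(\Gamma)\},\qquad \kappa=\max\Big\{1,\frac{\theta}{\tau-\mu}\Big\}.$$

The guarantee in [1, Theorem 2] is the case $r=0$.

For an example, let $\Gamma$ consist of two disjoint unit-weight stars with faulty centers, one with $m>4$ leaves and one with two leaves. The QP of [1] needs $\mu>\sqrt m$. Its optimality conditions allow the support $\mathcal I$ only if $\mu\le2$, so it fails. With $\tau=2$ and $\mu=3/2$, this instance has $r=1$ and $\kappa=2\sqrt m$.

Table 1: Worst-case cost of Problem 1, up to polynomial factors. The lower bounds rest on the assumptions stated in Section 4.

| Regime | Cost | Source |
|---|---|---|
| $r=0$ | one convex QP | [1] |
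| fixed $r\ge1$ | $\kappa^{\Theta(r)}$ | Theorems 1, 2 |
| $\kappa$ bounded by a constant $\ge 2$ | $2^{\Theta(r)}$ | Theorems 1, 3 |
| $r\le1$, unrestricted $\kappa$ | NP-hard | Theorem 2 |
| $\lambda_{\min}\ge-\tau$, unit weights | NP-hard | Theorem 3 |

## 3 A Consistent Method Beyond the Convex Regime

### 3.1 A Family of Convex Quadratic Programs

For a guess $z\in\operatorname{range}(P)$ of the vector $P\mathbf 1_{\mathcal I}$, define

$$x(z)=\operatorname*{argmin}_{x\ge0}\ x^\top(\Gamma+\tau I_d)x+\theta\|Px-z\|^2-2\tau\mathbf 1^\top x.\tag{2}$$

Norms are Euclidean or operator norms unless marked otherwise. For $r=0$, this is the QP of [1] with parameter $\tau$, up to rescaling $x$. All proofs are in the supplemental material.

**Lemma 1** *Problem (2) is strictly convex, and the map $z\mapsto x(z)$ is $\kappa$-Lipschitz. Every $\tau$-solution $S$ satisfies $x(P\mathbf 1_S)=\mathbf 1_S$.*

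### 3.2 Proposed Search Algorithm

A grid fine enough for exact recovery has $d^{\Omega(r)}$ points. Algorithm 1 instead refines a coarse grid and keeps only guesses whose solution is nearly binary and nearly reproduces the guess.

**Algorithm 1** Spectral Branching

1. Compute $P$, $\theta$ and $\kappa$, and identify $\operatorname{range}(P)$ isometrically with $\mathbb R^r$. Start with the cube $[-\sqrt d,\sqrt d]^r$, whose half-diagonal is $\rho=\sqrt{dr}$.
2. For each current cube with center $z$, compute $x(z)$ and a nearest point $y(z)\in\{0,1\}^d$. Discard the cube unless
$$\|x(z)-y(z)\|\le\kappa\rho\quad\text{and}\quad\|Px(z)-z\|\le2\kappa\rho.\tag{3}$$
3. If $\rho<1/(2\kappa)$, return the supports of the surviving $y(z)$ that are $\tau$-solutions.
4. Otherwise split each surviving cube into $2^r$ equal cubes, halve $\rho$, and go to step 2.

The next lemma is the reason that few cubes survive. Throughout, $C$ denotes an absolute constant whose value may change.

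**Lemma 2** *Let $P$ be an orthogonal projection of rank $r$. If $\mathcal Y\subseteq\{0,1\}^d$ satisfies $\|y-y'\|\le K\|P(y-y')\|$ for all $y,y'\in\mathcal Y$, then $|\mathcal Y|\le e^{CK^2r}$.*

We count the QPs solved, treating them and the one eigendecomposition as exact polynomial-time operations.

**Theorem 1** *For every nonnegative symmetric $\Gamma$ and all $0<\mu<\tau$, Algorithm 1 returns all $\tau$-solutions. It solves at most*

$$C\log(2\kappa d)\cdot\min\big\{e^{C\kappa^2r},\ (48\kappa\sqrt d)^r\big\}$$

*convex QPs. Under Assumption 1, the largest returned set is $\mathcal I$.*

### 3.3 Finite Sample Consistency

In practice one observes a nonnegative symmetric estimate $\hat\Gamma$.

**Corollary 1** *Suppose Assumption 1 holds and $\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|\le\eta\le\delta\mu/(8d)$. Set the entries of $\hat\Gamma$ that are at most $\eta$ to zero, and run Algorithm 1 with parameters $\mu+\delta\mu/4$ and $\tau-\delta\mu/4$. The output contains $\mathcal I$, and the bound of Theorem 1 holds with $3\kappa$ in place of $\kappa$. If every positive entry of $\Gamma$ exceeds $2\eta$, then $\mathcal I$ is the unique largest returned set.*

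For fixed $d$ and a sufficiently small threshold $\eta$, any consistent estimator of $\Gamma$ thus gives a consistent estimator of $\mathcal I$.

## 4 Computational Limits

Algorithms in this section may be randomized and must succeed with probability at least $2/3$. The randomized exponential time hypothesis (rETH) says that, for some $\varepsilon>0$, no such algorithm solves 3-SAT on $n$ variables in time $O(2^{\varepsilon n})$.

### 4.1 Few Outliers

**Theorem 2** *Consider Problem 1 with integer weights written in binary.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm solves all instances with at most one outlier.*
2. *Under rETH there is a constant $c>0$ with the following property. For no fixed $r\ge1$ can all instances with at most $r$ outliers be solved in time $\kappa^{cr}$ times a polynomial in the input length.*

### 4.2 The Boundary of the Convex Regime

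The QP of [1] handles instances with $\lambda_{\min}>-\tau$. The next theorem shows that no efficient method can allow equality.

**Theorem 3** *Consider Problem 1 on unweighted graphs of bounded degree with $\tau=23$, $\mu=\tau/2$ and $\lambda_{\min}\ge-\tau$, so that $\kappa\le2$. It has no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$. Under rETH it has no $2^{o(d)}$-time algorithm, and hence none with running time $2^{o(r)}d^{O(1)}$.*

For a simple graph $G$ with adjacency matrix $A$ and least eigenvalue $-\theta<0$, Luz's bound is

$$\upsilon(G)=\max_{x\ge0}\ 2\cdot\mathbf 1^\top x-x^\top(I_d+A/\theta)x.\tag{4}$$

It is at least the independence number $\alpha(G)$. When $\alpha(G)=\upsilon(G)$, the graph has *convex-QP stability number* and is called a *Q-graph*. By the optimality conditions of (4), this happens exactly when $G$ has a $\theta$-solution [4]. This is the condition of [1] in the limit $\delta=0$.

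**Theorem 4** *Recognizing Q-graphs is NP-complete, even among graphs with maximum degree at most four and least eigenvalue $-3$.*

A non-complete graph without isolated vertices is *adverse* if $\upsilon$ and $\lambda_{\min}$ are integers and neither changes when the neighborhood of any vertex is deleted [6].

**Theorem 5** *There is a connected adverse graph on 24 vertices that is not a Q-graph.*

On a Q-graph, (4) gives the size of a maximum independent set exactly. Even so, one cannot come close to finding such a set.

**Theorem 6** *Fix $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds an independent set of size at least $\alpha(G)/d^{1/2-\varepsilon}$ in every Q-graph $G$ on $d$ vertices.*

## 5 Conclusion

Exact polynomial-time localization extends beyond the convex regime, at a cost governed by the number and relative size of the outlying eigenvalues. Under rETH, Algorithm 1 has the optimal order of exponent when either parameter is fixed. The optimal joint dependence on $r$ and $\kappa$ remains open, as does the best exponent in Theorem 6.

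# Supplemental Material

## A Proofs for Section 3

### A.1 Proof of Lemma 1

The quadratic part of (2) is $H=\Gamma+\tau I_d+\theta P$. Its eigenvalues are at least $\tau$ on $\operatorname{range}(P)$ and greater than $\tau-\mu$ on the orthogonal complement. Hence $H\succeq(\tau-\mu)I_d$.

Let $x=x(z)$ and $x'=x(z')$. Adding their first-order optimality inequalities gives

$$(\tau-\mu)\|x-x'\|^2\le(x-x')^\top H(x-x')\le\theta\langle z-z',x-x'\rangle.$$

This proves the Lipschitz bound.

At $z=P\mathbf 1_S$ and $x=\mathbf 1_S$, half the gradient of (2) equals $(\Gamma+\tau I_d)\mathbf 1_S-\tau\mathbf 1$. It is zero on $S$, and nonnegative elsewhere by (1). So $\mathbf 1_S$ is the minimizer. ∎

### A.2 Proof of Lemma 2

We use Sudakov's inequality [14, Theorem 3.18]: if $N$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $\epsilon$, their expected maximum is at least $\epsilon\sqrt{\log N}/C$.

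For $j\ge0$, let $N_j$ be the largest number of points of $\mathcal Y$ that lie within distance $2^j$ of a single point of $\mathcal Y$ and have pairwise distances greater than $2^{j-1}$. Every ball of radius $2^j$ in $\mathcal Y$ is covered by $N_j$ balls of radius $2^{j-1}$. Balls of radius $1/2$ are singletons, so $|\mathcal Y|\le\prod_{j\ge0}N_j$.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Let $T(s)$ be the sum of the $s$ largest absolute coordinates of $Pg$, padded with zeros when $s>d$.

If $\|y'-y\|\le2^j$, then $y'-y$ has at most $4^j$ nonzero entries, all equal to $\pm1$. Hence $\langle Pg,y'-y\rangle\le T(4^j)$. As $y'$ ranges over a packing counted by $N_j$, these Gaussian variables have pairwise $L^2$ distances at least $2^{j-1}/K$. Sudakov's inequality gives

$$\log N_j\le CK^2\,4^{-j}\,\mathbb E\big[T(4^j)^2\big].$$

The averages $T(s)/s$ are nonincreasing. Hardy's inequality therefore yields

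$$\sum_{j\ge0}4^{-j}T(4^j)^2\le\frac43\sum_{s\ge1}\Big(\frac{T(s)}s\Big)^2\le\frac{16}3\|Pg\|^2.$$

Since $\mathbb E\|Pg\|^2=r$, summing over $j$ proves the lemma. ∎

### A.3 Proof of Theorem 1

For $r=0$ there is one guess, and Lemma 1 applies. Suppose $r\ge1$.

*Correctness.* Let $S$ be a $\tau$-solution. The initial cube contains $P\mathbf 1_S$. If a cube with center $z$ contains $P\mathbf 1_S$, Lemma 1 gives $\|x(z)-\mathbf 1_S\|\le\kappa\rho$. Consequently $\|Px(z)-z\|\le(\kappa+1)\rho$, and the cube passes (3). At the final level $\kappa\rho<1/2$, so $y(z)=\mathbf 1_S$.

*Cost.* There are at most $C\log(2\kappa d)$ levels, and $\rho\ge1/(4\kappa)$ at each. The unit ball of $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$. So a ball of radius $R\rho$ contains at most $(3R)^r$ cubes of the current level.

Every surviving center satisfies $\|Py(z)-z\|\le3\kappa\rho$. Its cube therefore lies within distance $\sqrt d+4\kappa\rho\le8\kappa\sqrt d\,\rho$ of the origin. At most $(24\kappa\sqrt d)^r$ cubes survive.

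For the other bound, take a maximal family of surviving centers with pairwise distances at least $12\kappa\rho$. Two distinct members satisfy

$$\|P(y(z)-y(z'))\|\ge\|z-z'\|-6\kappa\rho\ge\tfrac12\|z-z'\|,$$

$$\|y(z)-y(z')\|\le\kappa\|z-z'\|+2\kappa\rho\le\tfrac76\kappa\|z-z'\|.$$

Their rounded vectors are distinct and satisfy the hypothesis of Lemma 2 with $K=3\kappa$. Each surviving cube lies within distance $13\kappa\rho$ of a member. So at most $(39\kappa)^re^{C\kappa^2r}$ cubes survive.

Each survivor has $2^r$ children, which gives both stated bounds. ∎

### A.4 Proof of Corollary 1

The thresholded matrix vanishes wherever $\Gamma$ does, and differs from $\Gamma$ by at most $2\eta$ in each entry. Its ordered eigenvalues, and the sums in (1), thus change by at most $2\eta d\le\delta\mu/4$.

It follows that $\mathcal I$ is a $(\tau-\delta\mu/4)$-solution and that there are at most $r$ outliers for the new parameters. The new ratio is at most $2\kappa+1/2$. Now apply Theorem 1. Under the last hypothesis the two matrices have the same support, and hence the same independent sets. ∎

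## B Proofs for Section 4

### B.1 Preliminaries

Finding the satisfying assignment of a uniquely satisfiable 3-CNF formula is NP-hard under randomized reductions [15]. Under rETH, it cannot be done in time $2^{c_0n}n^{O(1)}$ for some $c_0>0$, where $n$ is the number of variables [16]. We may assume that the clauses are distinct and that each has three distinct variables.

A *test system* consists of $N$ disjoint groups of labels and a list of tests. A test specifies two different groups and a $\{\pm1\}$-valued function on each, denoted $f$ and $f'$. A *solution* chooses one label per group so that $f=f'$ in every test.

Each test defines two *blocks*, one for each $b=\pm1$:

$$\{a:f(a)=b\}\ \cup\ \{a':f'(a')=-b\}.\tag{5}$$

A choice of labels passes the test exactly when it meets each of these blocks once.

We use the following observation repeatedly. Suppose $B$ is a vertex–block incidence matrix with $t$ ones in every row. Then $BB^\top-tI$ is nonnegative, has zero diagonal, and has least eigenvalue at least $-t$. A set $S$ meeting every block exactly once is a $t$-solution of this matrix, because $BB^\top\mathbf 1_S=t\mathbf 1$.

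### B.2 Proof of Theorem 2

We first build a matrix $BB^\top$ with a large kernel. We then add a nonnegative matrix, vanishing on every solution, that is positive on all but $r$ dimensions of this kernel.

**Step 1: a circuit.** Take a uniquely satisfiable formula on $n$ variables with values $\pm1$. Compute each clause with two binary OR gates, whose inputs may be negated.

Split the variables into $r$ batches of size at most $\lceil n/r\rceil$. For a batch $g_1,\dots,g_q$, put $p_{jj}=g_j$ and add product gates

$$p_{ij}=g_i\,p_{i+1,j}\qquad(1\le i<j\le q).$$

A *wire* is an input variable or a gate output. Each gate output is read by at most one further gate.

Give every wire a group of two labels, its possible values. Give every gate a group of four labels, its possible input pairs. Test each gate against its three wires for agreement. For now we do not require the clauses to be true.

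Let $B$ be the incidence matrix of the blocks (5) together with the groups themselves. Include each group at least once, and repeat it until all rows have the same sum $\tau_0=n^{O(1)}$.

**Step 2: the kernel.** For a real vector $x$ indexed by labels and a wire $w$, put $y_w=x_{w,+}-x_{w,-}$. For each gate containing $w$, let $\chi_w$ record the value of $w$ on the four labels.

By (5), $B^\top x=0$ holds exactly when $x$ sums to zero on every group and $\langle\chi_w,x\rangle=y_w$ for each gate and each of its wires. On a gate, the constant function and the three functions $\chi_w$ form a basis. So every $y=(y_w)$ determines exactly one kernel vector.

Given any $x$, let $x^0$ be the kernel vector with the same $y$. On each group, the entries of $x-x^0$ are fixed linear combinations of that group's sum and its test-block sums. Each entry of $x^0$ is a fixed linear combination of at most three $y_w$. Hence

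$$\|x-x^0\|\le C\|B^\top x\|,\qquad \|x^0\|\le n^{O(1)}\|y\|.\tag{6}$$

In Steps 3 and 4, $x$ is a kernel vector.

**Step 3: folding.** Within one batch, define

$$t_i=\sum_{j=i}^q2^{q-j}y_{p_{ij}},\qquad t_{q+1}=0.$$

For $b=\pm1$, define a nonnegative vector $u_i^b$ as follows. It has entry $1$ on the label $b$ of the wire $g_i$. For each $j>i$, it has entry $2^{q-j+1}$ on the label $(g_i,p_{i+1,j})=(b,+1)$ of the gate computing $p_{ij}$. Its other entries are zero.

On that gate,

$$x_{(+,+)}+x_{(-,+)}=\tfrac12y_{p_{i+1,j}},\qquad x_{(+,+)}-x_{(-,+)}=\tfrac12(y_{g_i}+y_{p_{ij}}).$$

Since $1+\sum_{j>i}2^{q-j}=2^{q-i}$, it follows that

$$\langle u_i^++u_i^-,x\rangle=t_{i+1},\qquad \langle u_i^+-u_i^-,x\rangle=t_i.$$

Form the matrix $2\big(u_i^+(u_i^-)^\top+u_i^-(u_i^+)^\top\big)$. Its two entries joining the labels of the wire $g_i$ equal $2$. Set them to zero and call the result $F_i$. Because $x_{g_i,\pm}=\pm y_{g_i}/2$,

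$$x^\top F_ix=t_{i+1}^2-t_i^2+y_{g_i}^2.$$

Let $F$ be the sum of the $F_i$ over all batches, and let $\ell_h^\top x$ denote $t_1$ for batch $h$. The sum telescopes:

$$x^\top Fx=\sum_{\text{inputs }g}y_g^2-\sum_{h=1}^r(\ell_h^\top x)^2.\tag{7}$$

The matrix $F$ is nonnegative and joins only labels that disagree on an input variable.

**Step 4: passing positivity through the gates.** For a gate $G$ with inputs $v,w$ and output $o$, define a matrix on its labels by

$$D_G(a,a')=\mathbb 1[a_v\ne a'_v]+\mathbb 1[a_w\ne a'_w]-\mathbb 1[a_o\ne a'_o].$$

It has zero diagonal. It is nonnegative because the output can change only if an input does. On the kernel,

$$x^\top D_Gx=\tfrac12(y_o^2-y_v^2-y_w^2).$$

Put $m_G=1$ if no gate reads the output of $G$, and $m_G=1+m_{G'}$ if $G'$ reads it. Set

$$m=1+\sum_Gm_G,\qquad E=mF+\sum_Gm_GD_G,\qquad Q=E+m\sum_{h=1}^r\ell_h\ell_h^\top.$$

In $x^\top Qx$, each gate output contributes $y_o^2/2$. By (7), each input contributes at least $y_g^2/2$. Therefore (6) gives

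$$x^\top Qx\ge\tfrac12\|y\|^2\ge\sigma\|x\|^2\qquad(x\in\ker B^\top),$$

for a rational $\sigma=n^{-O(1)}$.

**Step 5: the instance.** We have $\|Q\|\le W$ for some $W=n^{O(1)}4^{n/r}$. For arbitrary $x=x^0+e$,

$$x^\top Qx\ge\frac\sigma2\|x^0\|^2-\Big(\frac{2W^2}\sigma+W\Big)\|e\|^2.$$

By (6), we can choose an integer $\beta=n^{O(1)}16^{n/r}$ with $\beta BB^\top+Q\succeq(\sigma/4)I$. Define

$$\Gamma=\beta(BB^\top-\tau_0I)+E,\qquad \tau=\beta\tau_0,\qquad \mu=\tau-\sigma/8.$$

The matrix $\Gamma+\tau I$ differs from $\beta BB^\top+Q$ by a matrix of rank at most $r$. So $\Gamma$ has at most $r$ outliers. Also $\theta\le\tau+\|E\|$, which gives $\kappa\le n^{O(1)}16^{n/r}$.

The matrix $E$ is nonnegative and never joins two labels of one solution. Hence the independent sets of size $N$ are exactly the solutions of the test system, and each is a $\tau$-solution. No independent set is larger, since each group is a clique.

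Finally, delete the label "false" from the output wire of every clause. By interlacing, neither the number of outliers nor $\theta$ increases. Exactly one solution remains. It is still a $\tau$-solution, and it encodes the satisfying assignment. Thus Assumption 1 holds.

The construction takes polynomial time. Taking $r=1$ proves part 1. Since $\kappa^{cr}\le n^{O(1)}2^{4cn}$ for fixed $r$, any $c<c_0/4$ proves part 2. ∎

### B.3 Proof of Theorem 3

We first show how to represent a test system by an unweighted graph.

Suppose each group has at most $L$ labels and takes part in at most $R\ge1$ tests, and that two groups share at most one test. Choose a prime $p>LR$. Within each group, identify the labels with distinct elements of $\mathbb F_p$, and assign its tests to distinct points of $\mathbb F_p$.

The vertices belonging to a group are the lines $\ell(t)=at+z$, where $a$ is a label and $z\in\mathbb F_p$. There are two kinds of blocks.

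- For each group, each unassigned point $t$ and each $v\in\mathbb F_p$, take the lines of that group with $\ell(t)=v$.
- For each test, let $t,t'$ be its assigned points in the two groups, and fix any permutation $\pi$ of $\mathbb F_p$. For $b=\pm1$ and $v\in\mathbb F_p$, take
$$\{\ell:f(a)=b,\ \ell(t)=v\}\ \cup\ \{\ell':f'(a')=-b,\ \ell'(t')=\pi(v)\}.$$

Join two distinct vertices when they share a block.

**Lemma 3** *This graph has maximum degree less than $2Lp$, least eigenvalue at least $-p$, and independence number at most $Np$. Its independent sets of size $Np$ correspond bijectively to solutions of the test system, and each is a $p$-solution.*

*Proof.* Each vertex lies in exactly $p$ blocks, one for each point of $\mathbb F_p$. Blocks have at most $2L$ vertices. Two vertices share at most one block, because distinct lines agree at most once and distinct groups share at most one test. So the adjacency matrix is $BB^\top-pI$.

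Within one group, nonadjacent lines of different slopes must meet at an assigned point. If an independent set uses two slopes from a group, it therefore has at most $R$ lines of each slope, and at most $LR<p$ lines in total. Thus each group contributes at most $p$ vertices, with equality only for all the lines of one slope.

Two such complete classes in tested groups are nonadjacent exactly when their labels pass the test. The classes of a solution meet every block once. ∎

Given a 3-CNF formula, make a group of seven labels for each clause, one per satisfying assignment. Make a group of two labels for each occurrence of a variable. Test every occurrence against its clause and against the next occurrence of the same variable.

Here $L=7$ and $R=3$, so Lemma 3 applies with $p=23$. The number of vertices is linear in the number of clauses, and a uniquely satisfiable formula yields Assumption 1. This proves the first claim of Theorem 3.

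For every $\varepsilon>0$, the sparsification lemma [17] expresses a formula as a disjunction of at most $2^{\varepsilon n}$ formulas with $O_\varepsilon(n)$ clauses each, in time $2^{\varepsilon n}n^{O(1)}$. If the original is uniquely satisfiable, so is one of these. Running a $2^{o(d)}$ algorithm on all of them, with a time limit, would contradict rETH. The last claim follows from $r\le d$. ∎

### B.4 Proof of Theorem 4

A certificate for a Q-graph is a $t$-solution, for an integer $t$ with $A+tI\succeq0$. So the problem is in NP.

Exact cover by triples is NP-complete even when each element lies in at most three triples [18]. Replace each triple $\{v_1,v_2,v_3\}$, using six new elements, by

$$\{v_i,a_i,b_i\}\ \ (i=1,2,3),\qquad\{a_1,a_2,a_3\},\qquad\{b_1,b_2,b_3\}.$$

An exact cover must use either the first three of these or the last two, so the instance is equivalent. Two triples now share at most one element, and each meets at most four others.

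Let $B$ be the triple–element incidence matrix and $m$ the number of elements. The intersection graph $G$ has $A=BB^\top-3I$. If $\ker B^\top\ne\{0\}$, its least eigenvalue is $-3$, and (4) becomes

$$\upsilon(G)=\tfrac13\Big(m-\min_{x\ge0}\|B^\top x-\mathbf 1\|^2\Big).\tag{8}$$

If the kernel is trivial, or if $B^\top x=\mathbf 1$ has no nonnegative solution, linear programming decides the instance. In that case output the Q-graph $K_{3,3}$ for "yes". For "no", output the disjoint union of $K_{3,3}$ and $K_2$, which has $\alpha=4$ and $\upsilon=9/2$.

Otherwise output $G$. Then $\upsilon(G)=m/3$, and $\alpha(G)=m/3$ exactly when an exact cover exists. ∎

### B.5 Proof of Theorem 5

We use the Mermin–Peres magic square [19]. Its six groups are the rows and columns of a $3\times3$ array. The labels are the four sign triples with product $+1$, except that the last column has product $-1$. Each row and each column are tested on their common cell.

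Let $B$ be the $24\times18$ incidence matrix of the blocks (5). Each label lies in three blocks. Two labels of one group agree in exactly one cell, so they share exactly one block. Labels of different groups share at most one. Thus $BB^\top-3I$ is the adjacency matrix of a connected graph $G$ in which each group is a clique.

Since $24>18$, the least eigenvalue is $-3$. Taking $x=\mathbf 1/4$ in (8) gives $\upsilon(G)=6$. An independent set of size six would be a sign array whose total product is both $+1$ and $-1$. So $\alpha(G)\le5$, and $G$ is not a Q-graph.

Now delete the neighbors of a label $v$ of the first row; the other groups are treated identically. What remains is $v$, the two labels of each column that agree with $v$, and all labels of the other two rows. Give these weights $1$, $1/2$ and $1/4$, respectively. The two remaining labels of a column differ in both lower cells, so these weights satisfy $B^\top x=\mathbf 1$.

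There is also a nonzero kernel vector on the remaining labels. Put $+1$ and $-1$ on the two labels of one column. Each of its two lower cells then has signed sum $s=\pm2$. On the row through that cell, put $s\chi/4$, where $\chi$ is the sign of the cell. The three cell signs of a row are orthogonal and sum to zero, so every block sum vanishes.

The least eigenvalue therefore stays $-3$, and (8) again gives $\upsilon=6$. Hence $G$ is adverse. ∎

### B.6 Proof of Theorem 6

Fix $k\ge3$. Håstad and Khot [20] reduce SAT in polynomial time to a list of Boolean constraints on $m$ variables. Each constraint reads a fixed set of at most $4k+k^2$ variables and has at most $2^{4k}$ satisfying local assignments. For a satisfiable input, all constraints can be met. Otherwise at most a fraction $2^{1-k^2}$ can be met.

**Amplification.** We use the standard sampling argument of [21]. Let $h$ be minimal with $N=2^{h(k^2-1)}\ge m^k$. Draw $N$ independent conjunctions of $h$ random constraints. Make each conjunction a group whose labels are its satisfying local assignments, and reject if a group is empty. Each group has at most $L=2^{4kh}\le N^{5/k}$ labels.

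For an unsatisfiable input, each assignment meets each conjunction with probability at most $1/N$. Put $a=2\lceil N^{1/k}\rceil\ge2m$. With probability at least $1-2^m/a!$, no $a$ labels from distinct groups are pairwise consistent. In the unsatisfiable case, we condition on this event.

**The graph.** Test each pair of groups on the parity of a uniformly random subset of their shared variables. Apply Lemma 3 with a prime $p\in(LN,2LN]$ and independent uniform permutations. The graph has $d\le2L^2N^2$ vertices. For a satisfiable input it has a $p$-solution and $\theta\le p$, so it is a Q-graph with $\alpha=Np$.

**Soundness.** Suppose the input is unsatisfiable. Fix $u\ge300a\log d$ labels from distinct groups. By Turán's theorem, at least $u^2/(4a)$ pairs are inconsistent. Each such pair fails its test independently with probability $1/2$.

By Hoeffding's inequality, at least $u^2/(16a)$ tests fail, except with probability $e^{-u^2/(32a)}\le d^{-9u}$. There are at most $d^u$ choices of labels. So, with high probability, this holds for all choices and all such $u$. Fix tests with this property.

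Next choose $t$ lines for each of $u$ such labels. Across a failed test, these lines span no edge only if $\pi$ maps one specified set of size $t$ outside another. This has probability at most $e^{-t^2/p}$. If $ut\ge300ap\log d$, the chosen vertices are therefore independent with probability at most

$$\exp\Big(-\frac{u^2t^2}{16ap}\Big)\le d^{-18ut}.$$

There are at most $d^{ut}$ choices, and $t\le p$ ensures $u\ge300a\log d$. With high probability, none of these sets is independent.

Finally, take any independent set of size $K$. Keep the most frequent slope in each group, and sort the resulting counts as $t_1\ge t_2\ge\cdots$. They sum to at least $K/L$, so some $u$ has $ut_u\ge K/(L(1+\log N))$. It follows that

$$\alpha\le300\,apL(1+\log N)\log d.$$

The ratio between $Np$ and this bound is at least $N^{1-6/k-o(1)}$, while $d\le2N^{2+10/k}$. For large $k$ the ratio exceeds $d^{1/2-\varepsilon}$. The supposed algorithm would thus decide SAT with bounded error, which implies $\mathrm{NP}=\mathrm{RP}$. ∎
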